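# CodedKV: Exact Attention Logits from a Vanishing Fraction of a Fixed-Precision Key Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-adaptive KV access relies on estimates of the attention logits, because exact logits appear to require a scan of the keys. We show that the scan is asymptotically unnecessary. Let keys and queries have integer entries of fixed precision, with $N$ tokens and dimension $d\ge\log N$. A linear summary then lets a deterministic decoder recover **all $N$ logits exactly, for every cache and every query**. The summary size and the bits read per query are each a $(\log N)^{-1/2+o(1)}$ fraction of the key cache. The summary superposes precomputed partial logits, and a few query-dependent key reads cancel the unwanted terms. As the length and the key and value dimensions grow, this yields deterministic attention to any fixed accuracy, at every temperature, with vanishing relative overhead and traffic. For $d=O(\log N)$ and small overhead, our trade-off for exact logits is optimal up to a factor polylogarithmic in $d$. The saving is in memory traffic only, and it appears far beyond practical context lengths.

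## 1 Introduction

Long-context decoding is limited by the data that each query reads from the key–value (KV) cache. Query-adaptive methods consult a small summary and fetch the entries that it marks as relevant. RefineKV (Lian et al., 2026) bases this decision on an error bound whose central quantity is $\delta_C$, the largest deviation of a logit from the mean of its cluster $C$. Its computable bound on $\delta_C$ averages 21.9, while the true value averages 4.2. Using the true value gains 6.5 points on RULER at the tighter budget. That variant is treated as an oracle because it scans the keys, and recent exact or certified selectors also scan every key in some form (Li, 2026; Meng and Fang, 2026).

*Must exact logits cost a constant fraction of the key cache, in either traffic or extra memory?* We prove that they need not. Suppose the entries are $p$-bit integers and parts of keys can be read individually. If the summary may occupy a fraction $\mu\le1$ of the key cache, then all logits can be computed exactly by reading a fraction

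$$
O\!\left(\frac1\mu\left(\frac{p\,(\log\log N)^6}{\log N}+\frac{\log 8d}{d}\right)\right)
$$

of it, summary reads included. No sparsity, margin or distributional assumption is needed. The logits determine every $\delta_C$, every cluster mass and every top-$k$ set.

*How can a few keys reveal the logits of all the others?* We cut the coordinates into short slices and precompute each key's partial logit against every possible query slice. This table is far too large to keep, so we add its entries into a small array. The addresses are chosen so that, for any query, every unwanted term in a needed cell comes from one small set of keys. The decoder reads those keys and subtracts their terms. This combines cancellation from coded caching (Maddah-Ali and Niesen, 2014) with a graph construction of Fischer et al. (2002).

We call the scheme CodedKV. A second round of reads turns its logits into an attention output with a worst-case error guarantee. For fixed $p$, $d=O(\log N)$ and $\mu$ below an absolute constant, we prove a lower bound for exact logits that matches up to polylogarithmic factors in $d$. The results are asymptotic, and the decoder performs more arithmetic than a scan.

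## 2 Motivation: From Bounding Logits to Decoding Them

Let $p\ge2$. Keys $k_1,\dots,k_N$ and queries $q$ have $d$ integer entries in $[-2^{p-1},2^{p-1})$. Values $v_i$ have $d_v$ such entries. At inverse temperature $\beta>0$, define

$$
s_i=\langle q,k_i\rangle,\qquad \alpha_i=\frac{e^{\beta s_i}}{\sum_j e^{\beta s_j}},\qquad o=\sum_i\alpha_iv_i .
$$

Write $V_{\max}=\max_i\|v_i\|_2$. For a cluster $C$ with mean key $\bar k_C$, let $\delta_C=\max_{i\in C}|\langle q,k_i-\bar k_C\rangle|$, which is RefineKV's deviation up to scaling. Logarithms are base 2 unless written $\ln$.

A *scheme* leaves the $Ndp$ bits of the keys unchanged. Before seeing any query, it stores a summary of at most $\mu Ndp$ bits. For each query it reads key entries and summary bits, at most $\varphi Ndp$ bits in total. We call $\mu$ the **overhead** and $\varphi$ the **read fraction**. Arithmetic is counted separately.

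*Could a better summary identify the important tokens by itself?* Not if it must be small and always correct.

**Proposition 2.1.** *Let $d\ge\max\{128,16\ln N\}$, and let keys and queries lie in $\{\pm1\}^d$. Suppose a deterministic rule uses only the query and an $r$-bit summary to list at most $N/4$ positions, and the list always contains a key of largest logit. Then $r\ge Nd/256-1$.*

The proof is in Appendix B.2.

*Could precomputation remove the scan?* The Four Russians method (Arlazarov et al., 1970) cuts the coordinates into slices of length $\ell$. It tabulates each key slice against all $2^{p\ell}$ query slices, so a query reads one word per token and slice. The read fraction is about $1/\ell$, but the overhead is exponential in $\ell$.

A two-token example suggests a third option. Suppose only two queries $u,u'$ are possible, and store the single number

$$
\sigma=\langle u,k_2\rangle+\langle u',k_1\rangle .
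$$

Query $u$ reads $k_1$. It computes $\langle u,k_1\rangle$ directly and obtains $\langle u,k_2\rangle=\sigma-\langle u',k_1\rangle$. Query $u'$ reads $k_2$ instead. **A key that is read can unlock the exact logit of a key that is not.** We need this effect for exponentially many queries at once, with few keys read.

## 3 Deciding What to Read: From Collisions to Read Sets

### 3.1 Superposed Tables

Consider one slice and one block of tokens, indexed by a set $X$. Let $k_x$ be the key slice of token $x$, and let $U$ be the set of possible query slices. Give each $u\in U$ an injective *address map* $a_u$ from $X$ into an array, and store

$$
\sigma[a]=\sum_{(u,x):\ a_u(x)=a}\langle u,k_x\rangle \pmod{2^h}. \tag{1}
$$

The word length $h$ only has to hold one partial logit. For each $u$ and $x$, injectivity gives

$$
\langle u,k_x\rangle\equiv\sigma[a_u(x)]-\underbrace{\sum_{\substack{(u',x'):\ u'\ne u\\ a_{u'}(x')=a_u(x)}}\langle u',k_{x'}\rangle}_{\text{interference}}\pmod{2^h}. \tag{2}
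$$

### 3.2 Confining the Interference

Equation (2) is useful if all interfering tokens $x'$ lie in one small set that depends only on $u$.

**Lemma 3.1 (Core lemma).** *Let $L,t\ge1$ be integers, let $|U|\le2^L$, and let $|X|=n_0:=(2tL)^{6t^3L}$. There are injective maps $a_u:X\to X\times\{0,1\}^t$ and sets $S_u\subseteq X$, for $u\in U$, such that:*

1. *$|S_u|\le e\,2^{-t}n_0$;*
2. *if $u'\neq u$ and $a_{u'}(x')=a_u(x)$, then $x'\in S_u$.*

*They can be constructed deterministically in time $n_0^{O(1)}$.*

The proof is in Appendix A.4.

### 3.3 Storage and Reads

The array has $2^t$ words per token, and a query reads at most an $e2^{-t}$ fraction of the key slices. Neither cost depends on the number of possible queries. That number affects only the block size, and $\log n_0$ is nearly linear in $L$. A context of length $N$ therefore supports slices of almost $\log N$ bits.

## 4 CodedKV: Exact Logits by Cancellation

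**Pipeline Overview.** After prefill, split the tokens into contiguous blocks of $n_0$ and the coordinates into slices of length at most $\ell$. Store the array (1) for every complete block and every slice. At decoding time, process each block and each slice $u$ of the query as follows.

1. Read that slice of the keys in $S_u$.
2. Read $\sigma[a_u(x)]$ for each token $x$ in the block.
3. Recover every partial logit from (2).

Summing over slices gives the logits. The final incomplete block is scanned directly.

**Determining the Read Set.** All addresses depend only on the query, so the reads form one round. The decoder is correct for all queries, including those that depend on its earlier outputs.

**Updating the Summary.** The summary is linear in the keys, and its address maps do not depend on the data. Once the parameters are fixed, each block is encoded when it fills, and earlier blocks are untouched.

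## 5 Guarantees

### 5.1 Main Results

**Theorem 5.1 (Exact logits).** *For all $N\ge16$, $d\ge1$, $p\ge2$ and $0<\mu\le1$, there is a deterministic scheme with overhead $\mu$ that returns $s_1,\dots,s_N$ exactly for every cache and every query. It reads in one round, with*

$$
\varphi\le\frac{168}{\mu}\left(\frac{p\,(\log\log N)^6}{\log N}+\frac{\log 8d}{d}\right).
$$

*Preprocessing and each query take $N^{1+o(1)}d$ arithmetic operations. The decoder streams out the logits using $N^{o(1)}$ words of working memory besides the query.*

For fixed $p$ and $d\ge\log N$, the theorem compares with the classical options as follows.

| Method | Overhead | Read fraction |
|---|---|---|
| Scan | $0$ | $1$ |
| Four Russians tables | $N^{\Theta(1)}$ | $(\log N)^{-1+o(1)}$ |
| **CodedKV** | any fixed $\mu\in(0,1]$ | $(\log N)^{-1+o(1)}$ |
| **CodedKV** | $(\log N)^{-1/2}$ | $(\log N)^{-1/2+o(1)}$ |

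The same bounds hold for multiplying an $n\times n$ matrix by query vectors over any fixed prime field, since the integer answer can be reduced. In particular, $o(n^2)$ redundant bits and $o(n^2)$ bit probes suffice simultaneously.

The logits also determine how to access the values. Here the decoder evaluates the softmax in real arithmetic.

**Corollary 5.2 (Attention in two rounds).**

*(a) After the reads of Theorem 5.1, reading at most $K$ randomly chosen values gives an unbiased $\widehat o$ with $\mathbb E\|\widehat o-o\|_2^2\le V_{\max}^2/K$, for every cache, query and $\beta$.*

*(b) Fix $p$ and $\varepsilon>0$, and let $\min\{N,d,d_v\}\to\infty$. There is a deterministic two-round method with $\|\widehat o-o\|_2\le\varepsilon V_{\max}$ for every cache, query and $\beta$. Its summary size and its bits read per query are both $o(1)$ fractions of the KV cache.*

Part (b) applies the code a second time, to the transposed value matrix. It therefore covers diffuse attention, where no small set of tokens carries most of the mass. Appendix A proves both results.

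### 5.2 Optimality

**Theorem 5.3 (Lower bound).** *Let $N\ge24$, $d\ge8$ and $0<\varphi\le1/8$. Suppose a scheme returns all logits with probability at least $2/3$ for every cache and query. It may use a nonlinear summary, shared randomness and any number of adaptive rounds, and it may read the summary for free. Then*

$$
\mu\ge\frac1{384}\min\left\{1,\frac1{\varphi d}\right\}.
$$

*Suppose instead that it returns only the deviations $\delta_C$ of contiguous clusters of size $B\ge2$, where $B$ divides $N$. Then the same statement holds with $(N,\mu,\varphi)$ replaced by $(N/B,B\mu,B\varphi)$.*

The proof is in Appendix B.1. When $d=O(\log N)$, we have $(\log\log N)^6/\log N=O(\log^6d/d)$. The two theorems then give the following.

**Corollary 5.4.** *Fix $p$, and let $N\ge24$, $8\le d=O(\log N)$ and $0<\mu<1/384$. Up to a factor $O(\log^6d)$, the least read fraction for exact logits is*

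$$
\min\{1,\ 1/(\mu d)\}.
$$

In this regime the balanced cost is $\widetilde\Theta(\sqrt d)$ extra entries stored and $\widetilde\Theta(\sqrt d)$ entries read per token. A scan reads $d$.

## 6 Related Works

**Query-Adaptive KV Access.** Quest (Tang et al., 2024) and RefineKV bound logits with per-cluster boxes. Lian et al. (2026) name tighter deviations and re-scoring after expansion as open directions. Our construction connects the two by using the keys that are read to score those that are not. Li (2026) certifies attention error using a 4-bit scan of all keys, and identifies that scan as a floor on traffic. ReadKV (Bhandari et al., 2026) adapts the precision of reads to the query and obtains approximate logits. Zharkov et al. (2026) reduce attention to an exact search oracle without charging for its implementation. The sampling in Corollary 5.2(a) is standard.

**Compression and Search under Promises.** For unit keys and queries of norm $\rho$, attention coresets have worst-case size exponential in $\rho$ (Liberty et al., 2026), so they do not cover arbitrary temperatures. Function inversion trades extra reads for a smaller index in approximate near neighbor search (McCauley, 2024; Dinur et al., 2026), where an approximation gap is needed. Proposition 2.1 is a routine concentration argument, in the spirit of lower bounds for similarity queries without false negatives (Ingber et al., 2015).

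**Matrix–Vector Data Structures.** The Four Russians method and its refinement by Williams (2007) use polynomially larger tables to save logarithmic factors. Larsen and Williams (2017) and Chakraborty et al. (2018) obtain polynomial savings in probes with little redundancy over the Boolean semiring, where each output is an OR rather than a sum. Ramkumar et al. (2023) study access against redundancy for quantized linear forms through covering codes. We know of no earlier structure for exact integer or $\mathbb F_2$ products in which overhead and read fraction both vanish. Theorem 5.3 adapts the encoding method of Gál and Miltersen (2007) and Chakraborty et al. (2018); the latter prove a comparable bound for square matrices over $\mathbb F_2$.

**Coded Caching and Induced Matchings.** Cancelling superposed terms with side information is the mechanism of Maddah-Ali and Niesen (2014). Property 2 of Lemma 3.1 is a form of the placement delivery condition (Yan et al., 2017). Its connection to the Ruzsa–Szemerédi problem is due to Shanmugam et al. (2017) and Shangguan et al. (2018). Our address maps are a cyclic, product version of the construction by nearly orthogonal shifts in Fischer et al. (2002) and Goel et al. (2012). Our contribution is to treat every possible query slice as a caching user, and to show that this compresses the Four Russians table below the size of its input while keeping nearly all of its saving in reads.

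## 7 Limitations and Future Work

**Scale and arithmetic.** The blocks are astronomically large before any saving appears. Cancellation also multiplies arithmetic by $N^{o(1)}$. We claim no practical speedup.

**Precision and granularity.** The bound is nontrivial only when $p$ is small compared with $\log N/(\log\log N)^6$. Different slices use different read sets, so it controls the bits read and not the number of tokens touched.

**Large dimension.** For fixed $p$ and $d\gg\log N$, our bounds on $\mu\varphi$ are roughly $1/d$ and $1/\log N$. Closing this gap is open.

**Approximate outputs.** Theorem 5.3 concerns exact logits and exact deviations. We do not claim that Corollary 5.2 is optimal for approximate attention.

## 8 Conclusion

Exact logits do not inherently require scanning the keys. At fixed precision, as length and dimension grow, a vanishing summary and a vanishing share of the key entries together determine every logit. For logarithmic dimension and small overhead, the resulting trade-off is optimal up to polylogarithmic factors in the dimension.

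## A Derivation of the Upper Bounds

### A.1 Setup

Let $\Lambda=\log\log N\ge2$ and $\ell_0=\log N/(6p\Lambda^5)$. If $\ell_0<1$, the bound in Theorem 5.1 exceeds 1 and a scan suffices. Otherwise set

$$
\ell=\min\{d,\lfloor\ell_0\rfloor\},\qquad \lambda=\log 8\ell,\qquad t=\left\lfloor\log\frac{\mu\ell}{2\lambda}\right\rfloor .
$$

It suffices to achieve

$$
\boxed{\ \varphi\le\frac{14\lambda}{\mu\ell}\ } \tag{3}
$$

Indeed, if $\ell=d$, the right side is $14\log(8d)/(\mu d)$. Otherwise $\ell\ge\ell_0/2$ and $\lambda\le\Lambda$, so it is at most $168p\Lambda^6/(\mu\log N)$.

If $t<1$, then $\mu\ell<4\lambda$, and a scan satisfies (3). So assume $t\ge1$, and put

$$
L=p\ell,\qquad h=2p+\lceil\log\ell\rceil\le p\lambda .
$$

There are at most $2^L$ possible query slices, so Lemma 3.1 applies. We have $t\le\log\ell\le\Lambda$ and $L\le\log N/(6\Lambda^5)$, and hence $2tL\le\log N$. Therefore

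$$
\log n_0=6t^3L\log(2tL)\le\frac{\log N}{\Lambda}. \tag{4}
$$

In particular, $n_0\le\sqrt N$ and $n_0=N^{o(1)}$.

### A.2 Proof of Theorem 5.1

**Correctness.** By property 2 of Lemma 3.1, every key slice in the interference term of (2) has been read. The decoder thus obtains each partial logit modulo $2^h$. A partial logit has absolute value at most $\ell2^{2p-2}<2^{h-1}$, so its residue determines it. Summing over slices gives $s_i$ exactly.

**Overhead.** There are $\lceil d/\ell\rceil\le2d/\ell$ slices. Each stores $2^t$ words of $h$ bits per token. By the choice of $t$, the summary size is at most

$$
N\cdot\frac{2d}{\ell}\cdot2^t\cdot p\lambda\le\mu Ndp .
$$

**Reads.** The three kinds of reads contribute the following fractions of $Ndp$.

- One summary word per token and slice contributes at most $2\lambda/\ell$.
- The key slices in the sets $S_u$ contribute at most $e2^{-t}\le4e\lambda/(\mu\ell)<11\lambda/(\mu\ell)$.
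- The incomplete block contributes at most $N^{-1/2}\le1/\log N\le1/\ell$.

Their sum satisfies (3).

**Computation.** Since $2^L\le n_0$, all maps $a_u$, their inverses and the sets $S_u$ can be tabulated in time and space $n_0^{O(1)}$. This is $N^{o(1)}$ by (4). For one block and slice, evaluating (1) or (2) takes $O(n_02^L\ell)$ operations, plus $O(n_02^t)$ to initialize the array. The total is $N^{1+o(1)}d$. The decoder holds only these tables, the data for one block and slice, and $n_0$ running sums. ∎

### A.3 Proof of Corollary 5.2

**(a)** The exact logits determine $\alpha$. Draw $K$ independent indices from $\alpha$ and average their values. Each draw has mean $o$ and second moment at most $V_{\max}^2$, which gives the claim.

**(b)** Fix $\eta\in(0,1)$. The first round computes $\alpha$ by Theorem 5.1 with overhead $\eta$. Let

$$
H=\{i:\alpha_i>1/(\eta N)\},
$$

so that $|H|\le\eta N$. Put $c_i=0$ for $i\in H$ and $c_i=\lfloor N\alpha_i/\varepsilon\rfloor$ otherwise. Return

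$$
\widehat o=\sum_{i\in H}\alpha_iv_i+\frac\varepsilon N\sum_ic_iv_i .
$$

Each weight changes by at most $\varepsilon/N$, so $\|\widehat o-o\|_2\le\varepsilon V_{\max}$.

The second round reads the values in $H$ directly. The remaining sum consists of the inner products of $c$ with the $d_v$ value channels, each of length $N$. Since $0\le c_i\le1/(\eta\varepsilon)$, both $c$ and the values fit in a precision $p'\ge p$ that depends only on $p,\eta,\varepsilon$.

Apply Theorem 5.1 with $d_v$ tokens, dimension $N$, precision $p'$ and overhead $\eta p/p'$. This summary is built in advance and does not depend on $c$. Its size is at most $\eta Nd_vp$ bits.

For fixed $\eta$, both applications of the theorem have read fraction tending to 0 as $\min\{N,d,d_v\}\to\infty$. The summaries therefore occupy at most an $\eta$ fraction of the KV cache, and the reads at most an $\eta+o(1)$ fraction. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

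### A.4 Proof of the core lemma

**Nearly orthogonal shifts.** Put $w=tL$, and consider words of length $w$ over an alphabet of size $6t$. The fraction of words that agree with a given word in at least $L$ positions is at most

$$
\binom wL(6t)^{-L}\le(e/6)^L<2^{-L}.
$$

A greedy search therefore finds $2^L$ words, any two of which agree in fewer than $L$ positions. Assign one to each $u\in U$. Let $e_u\in\{0,1\}^m$ be its one-hot encoding, where $m=6tw=6t^2L$. Then

$$
\langle e_u,e_u\rangle=w,\qquad 0\le\langle e_u,e_{u'}\rangle<L\quad(u'\ne u). \tag{5}
$$

**Phases.** Let $G=(\mathbb Z/2w\mathbb Z)^m$. Identify $X$ with $G^t$, which has $(2w)^{mt}=n_0$ elements. For $g\in G$, define

$$
\theta_u(g)=\langle e_u,g\rangle\bmod 2w\ \in\{0,\dots,2w-1\}.
$$

This is a surjective homomorphism onto $\mathbb Z/2w\mathbb Z$, so it takes each value equally often. By (5), adding $e_u$ moves $\theta_u$ by half a period, while adding any other $e_{u'}$ advances it by less than $L$.

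**Addresses.** For $x=(x_1,\dots,x_t)\in X$ and $1\le r\le t$, define

$$
j_r=\mathbf 1[\theta_u(x_r)\ge w],\qquad y_r=x_r-j_re_u,\qquad a_u(x)=(y,j).
$$

The map $a_u$ is injective because $x_r=y_r+j_re_u$. By (5), every address $(y,j)$ in its image satisfies

$$
\theta_u(y_r)<w\quad\text{for all }r. \tag{6}
$$

**Read sets.** Define

$$
S_u=\{x\in X:\ \theta_u(x_r)<w+L\ \text{ for all }r\}.
$$

Since $L\le w$,

$$
\frac{|S_u|}{n_0}=\left(\frac{w+L}{2w}\right)^t=2^{-t}\left(1+\frac1t\right)^t\le e\,2^{-t}.
$$

This is property 1.

**Collisions.** Suppose $a_{u'}(x')=a_u(x)=(y,j)$ with $u'\ne u$. Then $x'_r=y_r+j_re_{u'}$ for every $r$. By (5) and (6),

$$
0\le\theta_u(y_r)+j_r\langle e_u,e_{u'}\rangle<w+L\le2w .
$$

No reduction modulo $2w$ occurs, so this integer equals $\theta_u(x'_r)$. Hence $x'\in S_u$, which is property 2.

Finally, the greedy search examines $(6t)^{tL}\le n_0$ words, and there are at most $n_0^2$ pairs $(u,x)$. The construction therefore takes time $n_0^{O(1)}$. ∎

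## B Proofs of the Lower Bounds

We use Hoeffding's inequality in the following form: a uniform vector in $\{0,1\}^d$ has weight at most $d/4$ with probability at most $e^{-d/8}$.

### B.1 Proof of Theorem 5.3

**Queries.** Let $m=\lfloor\min\{d,1/\varphi\}/8\rfloor$. Then $m\ge1$ and $m\ge\min\{d,1/\varphi\}/16$. Since $2^me^{-d/8}<1$, a random choice gives $q_1,\dots,q_m\in\{0,1\}^d$ whose nonempty sums modulo 2 all have weight greater than $d/4$. These vectors remain independent over $\mathbb F_2$ after any set of at most $d/4$ coordinates is deleted.

**Fixing the randomness.** Consider the $2^{(p-1)Nd}$ key matrices with nonnegative entries. For each one, the expected number of these queries answered incorrectly is at most $m/3$. By Markov's inequality, at least $m'=\lceil m/3\rceil$ are answered correctly with probability at least $1/2$. Fix the randomness so that this holds for at least half of the matrices.

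**Encoding.** Let $r=\lfloor\mu Ndp\rfloor$. Encode each such matrix in four parts.

1. Write the summary, using $r$ bits.
2. Specify $m'$ correctly answered queries, using $m$ bits.
3. Run these queries in order, and write each key entry when it is first read.
4. Write the unread entries in a fixed order, with the omissions described next.

Part 3 contains at most $m\varphi Nd\le Nd/8$ entries. Hence at least $\lceil N/2\rceil$ keys have at most $d/4$ entries read. Take the first $\lceil N/2\rceil$ such keys. For each of them, the $m'$ queries restricted to its unread coordinates have an $m'\times m'$ minor with odd determinant. Omit the $m'$ entries of that key indexed by the lexicographically first such minor.

**Decoding.** Parts 1–3 allow the queries to be simulated. This reveals the positions read, the exact logits and the omitted positions. After part 4, the omitted entries of each key solve a nonsingular linear system over $\mathbb Q$. The encoding is therefore injective.

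Each written entry takes $p-1$ bits, so all encodings have the same length. Counting gives

$$
r+m+(p-1)\bigl(Nd-m'\lceil N/2\rceil\bigr)\ge(p-1)Nd-1 .
$$

Using $p-1\ge p/2$ and $pN\ge48$, we obtain

$$
r\ge\frac{pmN}{12}-2m\ge\frac{pmN}{24}.
$$

Thus $\mu\ge m/(24d)\ge\min\{1,1/(\varphi d)\}/384$.

**Cluster deviations.** The argument used only nonnegative keys and queries. Given $N/B$ such keys, place each key $k$ in its own cluster together with $B-1$ zero keys. Then $\delta_C=(1-1/B)\langle q,k\rangle$. A scheme for the deviations therefore returns all $N/B$ logits. Relative to the smaller cache, it has overhead $B\mu$ and read fraction at most $B\varphi$, so the first part applies. ∎

### B.2 Proof of Proposition 2.1

Let $\nu$ be the uniform measure on $\{\pm1\}^d$. Nonempty sets $D,F$ at Hamming distance at least $a$ satisfy

$$
\nu(D)\,\nu(F)\le e^{-a^2/d}. \tag{7}
$$

To see this, let $z$ be the mean distance of a uniform point from $D$. The bounded differences inequality gives $\nu(D)\le e^{-2z^2/d}$ and $\nu(F)\le e^{-2(a-z)_+^2/d}$. Moreover $z^2+(a-z)_+^2\ge a^2/2$.

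Draw the keys independently from $\nu$. Call the cache *separated* if all pairwise distances exceed $d/4$. This has probability at least $1-\binom N2e^{-d/8}\ge1/2$.

Fix a value of the summary, and let $D_i$ be the set of queries whose list omits position $i$. Since $\sum_i(1-\nu(D_i))\le N/4$, at least $N/2$ positions have $\nu(D_i)\ge1/2$.

In a separated cache, $k_i$ has the unique largest logit for every query within distance $d/8$ of it. If such a cache produces the fixed summary, each $k_i$ must therefore lie at distance greater than $d/8$ from $D_i$. By (7), this confines at least $N/2$ specified keys to fixed sets, each of measure at most $2e^{-d/64}\le e^{-d/128}$.

A union bound over the $2^r$ summaries gives $1/2\le2^re^{-Nd/256}$. Hence $r\ge Nd/256-1$. ∎
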